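# On the Least Possible Departure from Normality in Entropy-Based Projection Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropy-based projection pursuit searches for directions in which a Gaussian kernel density estimate of the whitened data has small entropy. In high dimensions, even a Gaussian sample is known to have spurious non-Gaussian projections. In this paper, we show that no arrangement of the data avoids them, and we determine their least possible size to leading order for small bandwidth. Let the sample size $N$ and the dimension $P$ satisfy $N/P\to\infty$ and $N\le P^k$, with $k$ fixed, and let the bandwidth $h$ be fixed and sufficiently small. Then, asymptotically, every whitened data set has a projection whose entropy is below the Gaussian value by at least $(P/N)[\log(1/h)-\log\log(1/h)-C_k]$. For a whitened Gaussian sample, the largest deficit is at most $(P/N)[\frac12\log(1+h^{-2})+o(1)]$ with probability tending to one. The ratio of these bounds tends to one as $h\to0$. The lower bound requires no randomness or incoherence of the data, and it also holds for a bounded index that is insensitive to outliers.

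## 1 Introduction

The entropy of a projected density was proposed as an index for projection pursuit by Huber ([8]) and by Jones and Sibson ([11]). Natarajan ([15], Section 4) showed how this index and its gradient can be evaluated accurately by an FFT-based kernel density estimate. To interpret the result of the optimization, one must also know how much entropy can be removed by the choice of direction alone. Our concern here is the amount that can be removed from *every* data set.

Let $U_1,\dots,U_N\in\mathbb R^P$ be whitened, so that $\sum_iU_i=0$ and $N^{-1}\sum_iU_iU_i^T=\mathrm{Id}$. Let $\phi_v$ denote the centered normal density with variance $v$. For a unit vector $\alpha$, the marginal kernel density estimate is

$$g_\alpha(w)=\frac1N\sum_{i=1}^N\phi_{h^2}(w-\alpha\cdot U_i).$$

Its variance is $1+h^2$. Writing $\phi=\phi_{1+h^2}$, its entropy deficit is therefore

$$D(\alpha)=\frac12\log\big(2\pi e(1+h^2)\big)+\int g_\alpha\log g_\alpha=\int g_\alpha\log\frac{g_\alpha}{\phi}.$$

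We keep $h$ and an integer $k\ge2$ fixed, and consider the limit

$$N/P\longrightarrow\infty,\qquad N\le P^k. \tag{1}$$

Let $D^*$ be the minimum of $\max_\alpha D(\alpha)$ over all whitened data sets. We prove that, for $h$ below a threshold depending on $k$,

$$\log\frac1h-\log\log\frac1h-C_k\ \le\ \liminf\frac NPD^*\ \le\ \limsup\frac NPD^*\ \le\ \frac12\log\Big(1+\frac1{h^2}\Big). \tag{2}$$

The upper bound is satisfied by a whitened Gaussian sample. Thus, to leading order as $h\to0$, no design, lattice or quasi-random point set looks more Gaussian in all projections than a random sample.

Diaconis and Freedman ([4]) showed that, under mild conditions, most projections of a data set are nearly Gaussian. The exceptional projections of a Gaussian sample with $N$ proportional to $P$ were studied by Bickel, Kur and Nadler ([2]) and by Montanari and Zhou ([13]). Those reachable by efficient algorithms were studied by Montanari and Zhou ([14]) and by Huang, Sellke and Sun ([7]). The upper bound in (2) is a smoothed counterpart of the relative entropy outer bound in [13]. The main contribution here is the lower bound, since the constructions of exceptional directions in these papers rely on the distribution of the sample.

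Our construction is modeled on the incremental optimization of spin glasses by Subag ([17]) and by El Alaoui, Montanari and Sellke ([5]). We express it through polynomials indexed by trees, a device used for iterative algorithms in [1] and [10]. Universality results for such algorithms are known for certain structured deterministic matrices ([6]), but here no structure is assumed. Instead, we show that a data set with no strongly non-Gaussian projection must satisfy an averaged incoherence condition. This condition is then enough to carry out the construction without loss in the leading constant.

The lower bound is proved for the smaller index

$$\chi(\alpha)=\frac32\int\frac{(g_\alpha-\phi)^2}{g_\alpha+2\phi}\ \le\ D(\alpha).$$

The inequality follows from $t\log t-t+1\ge3(t-1)^2/(2t+4)$ (Kemperman [12]). Moving $j$ projected points changes $\chi$ by at most $4j/N$, so the effect is not caused by a few outliers. We will use $\chi$ through the Cauchy–Schwarz inequality

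$$\Big(\int F\,(g_\alpha-\phi)\Big)^2\le\frac23\,\chi(\alpha)\int F^2\,(g_\alpha+2\phi). \tag{3}$$

## 2 Preliminary Estimates and Construction Details

We use the notation

$$\eta=\sqrt{P/N},\qquad d=4k,\qquad \kappa=\eta^{1/(d-1)},\qquad A=1+\log(1/h).$$

Note that $\kappa\to0$ and $\kappa^d=o(\eta)$. Let $\mathcal N$ be the set of multiples of $d$ in $[A^2,h^{-2}]$. We take $h<1$ small enough, in terms of $k$, that $\mathcal N$ is non-empty and $A^2\ge2d(d+4)$.

Constants $C$ and $C_k$ depend only on $k$. The symbols $O$ and $o$ refer to the limit (1). They may depend on $h$ and on the fixed trees and coefficients introduced below, but are uniform in the data and in all unit vectors.

In proving the lower bound we may assume that

$$\max_\alpha\chi(\alpha)\le A\eta^2, \tag{4}$$

since otherwise there is nothing to prove. This assumption is in force throughout Sections 2 and 3. Put

$$y_i=U_i/\sqrt P,\qquad r_i=|y_i|,\qquad I=\{i:r_i\le6\},$$

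so that $\sum_{i=1}^Ny_iy_i^T=\eta^{-2}\mathrm{Id}$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm.

**Lemma 2.1** *For large $N$,*

$$N-|I|=O(N\eta^{3/2}), \tag{5}$$

$$\sum_{i\in I}(r_i^2-1)^{2k}=O(N\eta), \tag{6}$$

$$\sum_{i,j\in I}(y_i\cdot y_j)^d\le C_kAN. \tag{7}$$

*Proof.* Let $F$ be the indicator of $\{|w|>u\}$, where $u^2=8\log(1/\eta)$. Then $\int F\phi\le\eta^2$, so (3) and (4) give $\int Fg_\alpha=O(\eta^2)$ for every $\alpha$.

Now take $\alpha$ uniform on the sphere. The density of $\sqrt P\alpha_1$ is at least $C^{-1}e^{-w^2}$ for $|w|\le\sqrt P/2$, and $u^2=O(\log P)$. For $i\notin I$, the event $|\alpha\cdot U_i|>u$ therefore has probability at least $C^{-1}e^{-2(u/6)^2}\ge C^{-1}\eta^{1/2}$. On this event, at least half of the $i$'th kernel lies in $\{F=1\}$. Averaging $\int Fg_\alpha$ proves (5).

Next, let $E_N$ denote the average over the data, let $E_\gamma$ denote the expectation for a standard Gaussian $U$, and put $\Delta=E_N-E_\gamma$. With $\epsilon=\sqrt A\,\eta\ge P^{-k/2}$, inequality (3) gives $\int|g_\alpha-\phi|\le\sqrt2\epsilon$. Taking Fourier transforms,

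$$|\Delta e^{\mathrm it\cdot U}|\le\sqrt2\,\epsilon\,e^{|t|^2/2},\qquad t\in\mathbb R^P.$$

Let $Q$ be positive semidefinite with trace one, and let $0\le\lambda\le1/4$. Replace $t$ by $t+\sqrt\lambda v$ and average over a centered Gaussian $v$ with covariance $Q$. Since $Ee^{\lambda|v|^2}\le\sqrt2$, we obtain

$$\big|\Delta\big(e^{\mathrm it\cdot U}e^{-\lambda U^TQU/2}\big)\big|\le2\epsilon\,e^{|t|^2}. \tag{8}$$

For $0<c\le1/(16k)$, put $z=c(U^TQU-1)\ge-c$, and write

$$z=\sum_{j=1}^{2k-1}\frac{(1-e^{-z})^j}{j}+R(z),\qquad R(z)=\int_0^z(1-e^{-w})^{2k-1}dw.$$

The finite sum is a combination, with bounded coefficients, of the exponentials in (8). Also $0\le R(z)\le Cz^{2k}$, so the moment bound for Gaussian quadratic forms gives $E_\gamma R\le Cc^{2k}(\operatorname{tr}Q^2)^k$. Whitening gives $\Delta z=0$, and hence

$$E_NR\le C\epsilon+Cc^{2k}(\operatorname{tr}Q^2)^k.$$

Take $Q=\mathrm{Id}/P$ and $c=1/(16k)$. Since $R\ge C^{-1}(r_i^2-1)^{2k}$ at the points of $I$, this proves (6).

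For general $Q$ and $c$, the non-negativity of $R$ gives $|\Delta(e^{\mathrm it\cdot U}R)|\le E_NR+E_\gamma R$. The matrix $H(t)=\Delta(e^{\mathrm it\cdot U}UU^T)$ therefore satisfies

$$|\operatorname{tr}QH(t)|\le Ce^{|t|^2}\big(\epsilon/c+c^{2k-1}(\operatorname{tr}Q^2)^k\big). \tag{9}$$

We apply (9) to the real and imaginary parts of $H(t)$, both of which are symmetric. Let $Q$ be the normalized projector onto $j$ eigenvectors whose eigenvalues have the same sign, so that $\operatorname{tr}Q^2=1/j$.

- With $j=1$ and $c=\epsilon^{1/(2k)}$, every eigenvalue has modulus at most $Ce^{|t|^2}\epsilon P^{1/4}$.
- With $j=\lceil\sqrt P\rceil$ and $c=1/(16k)$, all but $2j$ eigenvalues have modulus at most $Ce^{|t|^2}\epsilon$.

Thus $|H(t)|^2\le Ce^{2|t|^2}P\epsilon^2$. Now average over a centered Gaussian $t$ with covariance $\mathrm{Id}/P$. Writing $y=U/\sqrt P$, and expanding the resulting kernel $(y\cdot y')^2e^{-|y-y'|^2/2}$ in powers of $y\cdot y'$, we get

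$$\sum_{l\ge0}\frac1{l!}\Big|\Delta\big(e^{-|y|^2/2}y^{\otimes(l+2)}\big)\Big|^2=\frac{E|H(t)|^2}{P^2}\le\frac{CA}N.$$

For independent Gaussian points,

$$\big|E_\gamma(e^{-|y|^2/2}y^{\otimes d})\big|^2\le E(y\cdot y')^d\le CP^{-d/2}\le C/N.$$

The term $l=d-2$ therefore gives $\sum_{i,j}e^{-(r_i^2+r_j^2)/2}(y_i\cdot y_j)^d\le CAN$. Every summand is non-negative, so (7) follows. ∎

One consequence will be used repeatedly. If $m+1\ge d$ and $R:\mathbb R^P\to(\mathbb R^P)^{\otimes m}$ is linear, then by (7),

$$\Big|\frac1N\sum_{i\in I}Ry_i\cdot y_i^{\otimes m}\Big|\le\frac{\sqrt P\,\|R\|}{N}\Big|\sum_{i\in I}y_i^{\otimes(m+1)}\Big|=O(\eta\|R\|). \tag{10}$$

We regard such a map as a tensor with $m+1$ indices, called *legs*. An *unfolding* of a tensor is the matrix obtained by dividing its legs into two non-empty classes, the inputs and the outputs.

For a family of vectors $z_j$, let $\mathcal B(z_j)=\sup_{|v|=1}\sum_j(z_j\cdot v)^2$, which is also the norm of its Gram matrix. Then

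$$\Big|\sum_jz_j\otimes z'_j\Big|^2\le\mathcal B(z_j)\sum_j|z'_j|^2,\qquad\Big\|\sum_jz_jz_j'^{\,T}\Big\|^2\le\mathcal B(z_j)\,\mathcal B(z'_j). \tag{11}$$

In particular, $\mathcal B(z_j\otimes z'_j)\le\mathcal B(z_j)\max_j|z'_j|^2$. We also have Schur's test,

$$\mathcal B(z_j/\sqrt{w_j})\le1\quad\text{if}\quad w_j\ge\sum_i|z_i\cdot z_j|, \tag{12}$$

where zero vectors are omitted.

**Lemma 2.2** *There are unit vectors $e_j$ with $\mathcal B(e_j^{\otimes d})=O(1)$ such that, for each $n=m+1\in\mathcal N$, there is an isometry*

$$V_mv=\eta\sum_j(b_j\cdot v)\,e_j^{\otimes m},\qquad\mathcal B(\eta b_j)=O(1), \tag{13}$$

*where the $b_j$ depend on $m$, with the following properties.*

1. *Every unfolding of $V_m$ has norm $O(1)$.*
2. *After any one leg is contracted with a unit vector, every unfolding has norm $O(\kappa)$.*
3. *$|V_m^Ty^{\otimes m}|=O(\eta)$ for $|y|\le6$.*
4. *The number $\eta_n=N^{-1}\sum_{i\in I}V_my_i\cdot y_i^{\otimes m}$ is at least $(1-2/A-o(1))\,\eta$.*

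*Proof.* Put $u_i=y_i/r_i$ when $r_i\ne0$, and let $J_0=\{i:|r_i^2-1|\le\eta^{1/(4k)}\}$. By (5) and (6), $|J_0|=N-o(N)$. For $j\in J_0$, define

$$W_j(p)=\sum_{i\in J_0}|u_i\cdot u_j|^p\ge1.$$

By (7) and Markov's inequality, the set $J=\{j\in J_0:W_j(d)\le C_kA^2\}$ has at least $(1-1/A-o(1))N$ elements. Let

$$V'v=\eta\sum_{j\in J}W_j(m)^{-1/2}(y_j\cdot v)\,u_j^{\otimes m}.$$

By (12) and whitening, $\|V'\|\le1$.

To complete $V'$ to an isometry, take $\ell=\lceil\eta^{-2}\rceil$ independent uniformly random orthonormal bases, and denote all their vectors by $\tilde u_j$. By a union bound, we can fix them so that all products $\tilde u_j\cdot\tilde u_{j'}$ with $j\ne j'$, and all products $\tilde u_j\cdot u_i$, are $O(\sqrt{\log N/P})$. Note that

$$N(\log N/P)^{d/2}\longrightarrow0. \tag{14}$$

Define

$$B=(\mathrm{Id}-V'^TV')^{1/2},\qquad V''v=\ell^{-1/2}\sum_j(\tilde u_j\cdot Bv)\,\tilde u_j^{\otimes m}.$$

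By (14), $V''^TV''=B^2+o(1)$ and $V'^TV''=o(1)$ in operator norm. Hence $V_m=(V'+V'')\Xi$ is an isometry for some $\Xi=\mathrm{Id}+o(1)$.

This map has the form (13), where the $e_j$ are the $u_j$ with $j\in J$ together with the $\tilde u_j$. We have $\mathcal B(e_j)=O(\eta^{-2})$, and (12) gives $\mathcal B(e_j^{\otimes d})=O(1)$. For a unit vector $v$, it follows that

$$\sum_j(e_j\cdot v)^2=O(\eta^{-2}),\qquad\sum_j(e_j\cdot v)^{2d}=O(1),\qquad\sum_j(e_j\cdot v)^4=O(\eta^{-2}\kappa^2), \tag{15}$$

the last by Hölder's inequality between the first two. Each $b_j$ is a bounded multiple of the image of $e_j$ under one of two bounded matrices, so (15) also holds for the $b_j$.

In any unfolding in items 1 and 2, one side carries at least $d$ factors $e_j$, and so has $\mathcal B=O(1)$. The other side carries at least one factor $e_j$ or $b_j$, and so has $\mathcal B=O(\eta^{-2})$. In item 2, we attach the scalar from the contracted leg to this second side. The Cauchy–Schwarz inequality and (15) then improve its bound to $O(\eta^{-2}\kappa^2)$. Both items follow from (11). Item 3 follows from the middle estimate in (15).

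For item 4, removing $\Xi$ changes $\eta_n$ by $o(\eta)$ by (10), and $V''$ contributes $o(\eta)$ by (14). Since $n$ is even, all terms contributed by $V'$ are non-negative. Therefore

$$\eta_n\ge(1-o(1))\frac\eta N\sum_{j\in J}\frac{W_j(n)}{W_j(n-1)^{1/2}}-o(\eta).$$

Hölder's inequality and $W_j(n)\ge1$ give $W_j(n-1)\le W_j(d)^{1/(n-d)}W_j(n)$. Each ratio is thus at least $(C_kA^2)^{-1/n}$. This exceeds $1-1/A$ for small $h$, because $n\ge A^2$. ∎

We now compose these isometries. A *tree* will mean a finite rooted tree, taken up to isomorphism, in which each internal vertex has $m$ children for some $m+1\in\mathcal N$. We write $T=[T_1,\dots,T_m]$ when the subtrees at the children of the root are $T_1,\dots,T_m$. For the one-vertex tree put $L_T=\mathrm{Id}$, and otherwise put

$$L_T=(L_{T_1}\otimes\cdots\otimes L_{T_m})V_m.$$

Then $L_T$ is an isometry, with one root leg and one leg for each leaf. It is unchanged by the automorphisms of $T$.

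Let $\xi$ be a standard Gaussian vector in $\mathbb R^P$. For a tensor $\psi$ with $p$ legs, let $\psi(\xi)=\psi\cdot{:}\xi^{\otimes p}{:}$ be its Wick polynomial. We use two standard facts (Janson [9], Chapters 3 and 5).

- The expectation $E\prod_l\psi_l(\xi)$ is the sum of the complete contractions of the $\psi_l$, over all pairings of their legs with no pair inside one tensor. These pairings are called *diagrams*, and the connected diagrams give the cumulants.
- For Gaussian polynomials of bounded degree, all $L^p$ norms with $1\le p<\infty$ are equivalent, with constants independent of the dimension.

Finally, define random vectors $Z_T\in\mathbb R^P$ by

$$Z_T\cdot y=|\mathrm{Aut}\,T|^{-1/2}(L_Ty)(\xi).$$

The required direction will be a normalized linear combination of the $Z_T$.

## 3 Analysis of the Projected Moments

We first extend the bounds of Lemma 2.2 to trees.

**Lemma 3.1** *For a fixed tree $T$, every unfolding of $L_T$ has norm $O(1)$. For a unit vector $u$, every unfolding of $L_Tu$ has norm $O(\kappa)$.*

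*Proof.* We use induction, the one-vertex tree being trivial. Let $T=[T_1,\dots,T_m]$. Select one leaf in each $T_l$, so that the selected leaves and the root leg include both an input and an output.

If the selected leaf of $T_l$ is an input, regard the leg joining $L_{T_l}$ to $V_m$ as an output of $L_{T_l}$ and an input of $V_m$. Otherwise do the reverse. Each of these tensors now has both inputs and outputs. The given unfolding is a composition of their unfoldings, tensored with identities, and the first claim follows.

For the second claim, select the leaves so that they alone include both an input and an output, which is possible since $m\ge2$. Then use item 2 of Lemma 2.2 at the root. ∎

Next we show that different trees are nearly orthogonal. Let $\pi$ be a bijection from the leaves of a forest $T_1,\dots,T_p$ to the leaves of $T$. Identifying legs by $\pi$, put

$$R_\pi=(L_{T_1}\otimes\cdots\otimes L_{T_p})^TL_T.$$

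Call $\pi$ *compatible* if it identifies each $T_l$ isomorphically with a subtree of $T$ consisting of a vertex and all its descendants. In that case, let $T/\pi$ be the tree obtained by collapsing these subtrees to leaves.

**Lemma 3.2** *If $\pi$ is compatible, then $R_\pi=L_{T/\pi}$. Otherwise, $\|R_\pi\|=O(\kappa)$.*

*Proof.* We use induction on the number of internal vertices of the forest. If there are none, the claim is immediate. Otherwise choose one whose children are all leaves, and let $S$ be the corresponding set of $m$ leaves of $T$. If $S$ is the set of all children of a vertex of $T$, cancel $V_m^TV_m=\mathrm{Id}$ and apply the induction hypothesis.

If not, $\pi$ is incompatible. The remaining factors have norm one, so it suffices to show that $\|V_m^TL_T\|=O(\kappa)$, where $V_m^T$ acts on the legs in $S$.

Let $v$ be a deepest vertex with a child in $S$. Suppose that it has $m'$ children, of which $l\ge1$ belong to $S$. The subtrees at its other children contain no member of $S$. They act isometrically on untouched legs, and may be replaced by leaves. Let $T'$ be obtained by making $v$ itself a leaf. We must bound $KL_{T'}$, where $K=V_m^TV_{m'}$ has $l$ contracted legs and acts on $v$ and the other $m-l$ members of $S$.

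*Case 1: $m'-l\ge d$.* For a unit tensor $\Psi$, (13) gives

$$K\Psi=\sum_je_j^{\otimes(m'-l)}\otimes V_m^T\big(e_j^{\otimes l}\otimes\Psi_j\big),$$

where $\Psi_j$ is the contraction of $\Psi$ with $\eta b_j$ on the leg $v$. We have $\sum_j|\Psi_j|^2=O(1)$. By item 2 of Lemma 2.2, the last factor has norm $O(\kappa|\Psi_j|)$. Hence $\|K\|=O(\kappa)$ by (11).

*Case 2: $m-l\ge d$.* Apply Case 1 to $K^T$.

*Case 3: both differences are less than $d$.* Since $d$ divides $m-m'$, we have $m=m'$. Also $l<m$, since $S$ is not the set of children of $v$. Thus $K$ acts on at least two and at most $d$ leaves of $T'$, which we call marked.

First consider a product $u\otimes\Psi$ of unit tensors, with $u$ on the leg $v$. The matrix $V_m^T(\,\cdot\otimes\Psi)$ has Euclidean norm $O(1)$, by item 1 of Lemma 2.2. Its product with an unfolding of $V_mu$ is $K(u\otimes\Psi)$. By item 2,

$$|K(u\otimes\Psi)|=O(\kappa). \tag{16}$$

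Now collapse to a leaf every maximal subtree of $T'$ without a marked leaf, which does not change $\|KL_{T'}\|$. Every internal vertex then has at least $d$ children that are unmarked leaves. Apply $L_{T'}$ to a unit vector and expand by (13), with one summation index for each internal vertex.

The squares of the scalar coefficients have sum $O(1)$, as is seen by summing from the lowest vertices upwards and using $\mathcal B(\eta b_j)=O(1)$. The tensors on the unmarked leaves form a product of families with $\mathcal B=O(1)$, and so also have $\mathcal B=O(1)$. In each term the marked leaves carry a product of unit vectors, to which (16) applies. The result follows from (11). ∎

The case $p=1$ of this lemma shows that $EZ_TZ_{T'}^T=\delta_{TT'}\mathrm{Id}+O(\kappa)$. Fix a finitely supported real sequence $a=(a_T)$ with $\sum_Ta_T^2=1$. The covariance of $\sum_Ta_TZ_T$ is then $\Sigma=\mathrm{Id}+O(\kappa)$, and we define

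$$x=\Sigma^{-1/2}\sum_Ta_TZ_T. \tag{17}$$

Thus $x\cdot y$ has mean zero and variance exactly $|y|^2$. Let $He_p$ denote the monic Hermite polynomials for the weight $\phi_1$, and put

$$c_p(y)=|y|^p\,E\,He_p(x\cdot y/|y|),$$

extended by continuity to $y=0$.

For $T=[T_1,\dots,T_m]$, let $\mu_T$ be the product of the factorials of the multiplicities of the distinct trees among the $T_l$. Then $|\mathrm{Aut}\,T|=\mu_T\prod_l|\mathrm{Aut}\,T_l|$. For any finitely supported $a$, define

$$a^{[m]}_T=\sqrt{m!/\mu_T}\ \prod_{l=1}^ma_{T_l}$$

on trees whose root has $m$ children, and $a^{[m]}_T=0$ on all other trees. By the multinomial theorem, $|a^{[m]}|=|a|^m$.

The main result of this section is the following lemma.

**Lemma 3.3** *The vector (17) has the following properties.*

1. *For fixed $p\ge1$ and $|y|\le6$, $c_p(y)=O(\kappa)$. Also, $E(|x|^2/P-1)^2=O(\kappa+1/P)$.*
2. *For fixed $p\ge2d(d+3)$, $\ N^{-1}\sum_{i\in I}|c_p(y_i)|=O(\eta)$.*
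3. *For $n=m+1\in\mathcal N$,*

$$\frac1N\sum_{i\in I}c_n(y_i)=n\sqrt{m!}\,\big(a\cdot a^{[m]}\big)\,\eta_n+o(\eta).$$

*Proof.* The exponential generating function of the $c_p(y)$ is, as a formal series, the exponential of the cumulant series of $x\cdot y$ with its quadratic term removed. Hence $c_p(y)$ is a fixed linear combination of diagrams on $p$ tensors $L_T\Sigma^{-1/2}y$, in which every connected component has at least three tensors. We regard these tensors as the nodes of a graph, with two nodes adjacent when they share a pair.

If the nodes are divided into groups, repeated use of the Cauchy–Schwarz inequality bounds the diagram by the product of the Euclidean norms of the contracted groups. A single node has norm $O(1)$. A group of two adjacent nodes has norm $O(\kappa)$, because one of them has a leg leaving the group, and so acts on the other as an unfolding covered by Lemma 3.1.

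This proves $c_p(y)=O(\kappa)$. It also shows that all joint fourth cumulants of the coordinates of $x$ are $O(\kappa)$, which gives the rest of item 1.

Now let $p\ge2d(d+3)$. A diagram with $d$ disjoint edges is $O(\kappa^d)=o(\eta)$. In any other diagram, a maximal matching covers fewer than $2d$ nodes. The uncovered nodes are pairwise non-adjacent, and each has a covered neighbor. Some node $v$ therefore has at least $d+2$ pairwise non-adjacent neighbors.

Group $v$ with any $d$ of these neighbors. The contraction of this group is $\Phi y^{\otimes(d+1)}$ for a linear map $\Phi$. As a tensor, $\Phi$ is obtained from the map $L_T\Sigma^{-1/2}$ at $v$, whose Euclidean norm is $O(\sqrt P)$, by applying an unfolding of the map at each neighbor. Lemma 3.1 gives $|\Phi|=O(\sqrt P)$. Put $w_i=\sum_{j\in I}|y_i\cdot y_j|^{d+1}$. By (7) and (12),

$$\sum_{i\in I}\big|\Phi y_i^{\otimes(d+1)}\big|\le\Big(\sum_{i\in I}w_i\Big)^{1/2}\Big(\sum_{i\in I}\frac{|\Phi y_i^{\otimes(d+1)}|^2}{w_i}\Big)^{1/2}\le O(\sqrt N)\,|\Phi|=O(N\eta).$$

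This proves item 2.

If the diagram has an edge not incident to $v$, we can choose the $d$ neighbors to avoid its endpoints. That edge then supplies a further factor $\kappa$. Hence, up to $o(\eta)$, only stars contribute to item 3.

A star is specified by its central node, the tree $T$ at that node, the ordered trees $T_1,\dots,T_m$ at the other nodes, and a bijection $\pi$ of leaves. By (10), removing the factors $\Sigma^{-1/2}$ changes its average by $o(\eta)$. What remains is

$$\frac1N\sum_{i\in I}R_\pi y_i\cdot y_i^{\otimes m}.$$

For incompatible $\pi$, this is $o(\eta)$ by (10) and Lemma 3.2.

Suppose that $\pi$ is compatible and $T/\pi$ has more than one internal vertex. A lowest internal vertex contributes a vector of norm $O(\eta)$, by item 3 of Lemma 2.2. The root contributes a factor $O(\kappa)$, by item 2 of that lemma. The average is again $o(\eta)$.

In the remaining case $T=[T_1,\dots,T_m]$ and $R_\pi=V_m$, so the average is $\eta_n$. There are $n$ choices of the central node, $m!/\mu_T$ orderings of the $T_l$, and $|\mathrm{Aut}\,T|$ such bijections for each ordering. The total coefficient of $\eta_n$ is

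$$n\sum_T\frac{m!}{\mu_T}\,|\mathrm{Aut}\,T|\,\frac{a_T\prod_la_{T_l}}{\big(|\mathrm{Aut}\,T|\prod_l|\mathrm{Aut}\,T_l|\big)^{1/2}}=n\sqrt{m!}\,\big(a\cdot a^{[m]}\big).\qquad∎$$

## 4 Application to the Entropy Index

It remains to choose the coefficients $a_T$ and a test function in (3). Define

$$G(a)=\sqrt d\sum_{n\in\mathcal N}a^{[n-1]},\qquad\zeta(q)=d\sum_{n\in\mathcal N}q^{n-1},\qquad\Gamma=\int_0^1\sqrt{\zeta'(q)}\,dq,$$

so that $|G(a)|^2=\zeta(|a|^2)$. The next lemma is the incremental construction of [5] and [17], written in terms of trees.

**Lemma 4.1** *There are finitely supported non-negative sequences $a$ with $|a|=1$ for which $a\cdot G(a)$ is arbitrarily close to $\Gamma$.*

*Proof.* Fix an integer $M$. Let $a^{(0)}=0$, and let $a^{(1)}$ have the single entry $M^{-1/2}$ on the one-vertex tree. For $1\le l<M$, put

$$\delta_l=G(a^{(l)})-G(a^{(l-1)}),\qquad a^{(l+1)}=a^{(l)}+M^{-1/2}\delta_l/|\delta_l|.$$

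By induction, $a^{(l)}$ is non-negative, is supported on trees of height less than $l$, and has squared norm $l/M$. Also, $\delta_l$ is the restriction of $G(a^{(M)})$ to trees of height $l$, and $|\delta_l|^2=\zeta(l/M)-\zeta((l-1)/M)$. For $a=a^{(M)}$, we therefore have $a\cdot G(a)=M^{-1/2}\sum_{l<M}|\delta_l|$, which tends to $\Gamma$ as $M\to\infty$. ∎

We can now prove the lower bound in (2).

**Theorem 4.2** *For each integer $k\ge2$ there are constants $h_k>0$ and $C_k$ such that, for every fixed $0<h<h_k$ and every sequence of whitened data sets satisfying (1),*

$$\liminf\frac NP\max_\alpha D(\alpha)\ \ge\ \liminf\frac NP\max_\alpha\chi(\alpha)\ \ge\ \log\frac1h-\log\log\frac1h-C_k.$$

*Proof.* As noted earlier, we may assume (4). Consider the polynomial

$$f=\sum_{n\in\mathcal N}\sqrt{\frac dn}\,\frac{He_n}{\sqrt{n!}}.$$

*The mean of $f$.* The generating function of the Hermite polynomials gives

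$$E\,He_n(x\cdot y_i)=\sum_{l=0}^{n/2}\frac{n!}{2^l\,l!\,(n-2l)!}\,(r_i^2-1)^l\,c_{n-2l}(y_i).$$

Sum over $I$ and divide by $N$. The term $l=n/2$ does not depend on $a$. The terms with $2k\le l<n/2$ are $O(\eta\kappa)$, by (6) and item 1 of Lemma 3.3.

For $1\le l<2k$, the points with $|r_i^2-1|\le\kappa^{1/(4k)}$ contribute $o(\eta)$, by item 2 of Lemma 3.3. By (6), the other points form a fraction $O(\eta\kappa^{-1/2})$ of the data, and so contribute $O(\eta\kappa^{1/2})$.

Using item 3 for the term $l=0$, we obtain

$$\frac1N\sum_{i\in I}Ef(x\cdot y_i)=B_0+\sqrt d\sum_{n\in\mathcal N}\big(a\cdot a^{[n-1]}\big)\eta_n+o(\eta),$$

where $B_0$ does not depend on $a$.

Take $a$ from Lemma 4.1, and put $\Gamma_a=a\cdot G(a)$. Changing the sign of $a_T$ on the trees with an odd number of internal vertices changes the sign of every $a\cdot a^{[n-1]}$. For one of these two choices there is no cancellation with $B_0$. For that choice, item 4 of Lemma 2.2 gives

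$$\Big|\frac1N\sum_{i\in I}Ef(x\cdot y_i)\Big|\ge\big((1-2/A)\Gamma_a-o(1)\big)\eta. \tag{18}$$

*Passage to the density estimate.* Put $s=|x|/\sqrt P$ and $\alpha=x/|x|$, with $\alpha$ arbitrary if $x=0$. Then $x\cdot y_i=s\,\alpha\cdot U_i$. Let $Z$ be an independent standard normal variable, and define the real polynomial

$$F_s(w)=E_Zf\big(s(w+\mathrm ihZ)\big).$$

It satisfies $(F_s*\phi_{h^2})(w)=f(sw)$. Consequently,

$$\int F_s(w)\,\phi_{h^2}(w-\alpha\cdot U_i)\,dw=f(x\cdot y_i),\qquad\int F_s\phi=E_Zf(sZ).$$

The last expression is a linear combination of the powers $(s^2-1)^{n/2}$, all with $n/2\ge2d$. By item 1 of Lemma 3.3 and the equivalence of moments, its expected modulus is $O((\kappa+1/P)^d)=o(\eta)$.

Let $\tilde F$ be $F_s$ with its values clipped to $[-\eta^{-1/4},\eta^{-1/4}]$. By (5), the points outside $I$ contribute $o(\eta)$ to $\int\tilde Fg_\alpha$ and $o(1)$ to $\int\tilde F^2g_\alpha$.

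For $i\in I$, the variable $F_s(\alpha\cdot U_i+hZ)$ is a fixed polynomial in $(x\cdot y_i,s,Z)$, so each of its moments is bounded. The same is true of $F_s(\sqrt{1+h^2}Z)$. Since $|F_s-\tilde F|\le\eta^{5/4}F_s^6$, clipping changes their means by $o(\eta)$. Thus $|E\int\tilde F(g_\alpha-\phi)|$ also satisfies the lower bound in (18).

For all but $o(N)$ indices $i$, the moments of $x\cdot y_i$ converge uniformly to those of $Z$. Also $s\to1$ in every $L^p$. Therefore

$$E\int\tilde F^2(g_\alpha+2\phi)\le3\sigma^2+o(1),\qquad\sigma^2=\int F_1^2\phi=\sum_{n\in\mathcal N}\frac dn(1+h^2)^n.$$

Here we used that $F_1$ is obtained from $f$ by replacing $He_n(w)$ with $(1+h^2)^{n/2}He_n(w/\sqrt{1+h^2})$. Apply (3) to $\tilde F$, take expectations, and let $\Gamma_a\to\Gamma$ after the limit (1). This gives

$$\liminf\eta^{-2}\max_\alpha\chi(\alpha)\ge\frac{(1-2/A)^2\,\Gamma^2}{2\sigma^2}. \tag{19}$$

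*Evaluation of the constant.* Put $\Lambda=\log(h^{-2}/A^2)\le2A$. Since $(1+h^2)^n\le1+2nh^2$ on $\mathcal N$, we have $\sigma^2\le\Lambda+C$. The substitution $q=e^{-t}$ gives

$$\Gamma=\int_0^\infty\Big(d\sum_{n\in\mathcal N}(n-1)e^{-nt}\Big)^{1/2}dt.$$

For $h^2\le t\le A^{-2}$,

$$d\sum_{n\in\mathcal N}(n-1)e^{-nt}\ge\int_{A^2}^{h^{-2}-d}(w-1)e^{-(w+d)t}dw\ge\frac{1-C(A^2t+h^2/t)}{t^2}.$$

Using $\sqrt{\max(1-z,0)}\ge1-z$ for $z\ge0$, and integrating over this range of $t$, yields $\Gamma\ge\Lambda-C$. The right side of (19) is therefore at least $\Lambda/2-C=\log(1/h)-\log A-C$, which proves the theorem. ∎

For the upper bound, we combine the PAC-Bayesian change of measure (Catoni [3]) with a bound on Shtarkov's integral ([16]).

**Theorem 4.3** *Fix $h>0$ and $\delta>0$, and let the data be obtained by whitening $N$ independent standard Gaussian vectors in $\mathbb R^P$. Under (1), with probability tending to one,*

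$$\frac NP\max_\alpha D(\alpha)\le\frac12\log\Big(1+\frac1{h^2}\Big)+\delta.$$

*Proof.* Denote the original sample by $X_1,\dots,X_N$. Its sample covariance converges in probability to $\mathrm{Id}$ in operator norm. Hence $g_\alpha$ is an affine image of the kernel estimate of a projection $\beta\cdot X_i$, where $|\beta|=1$ and the bandwidth is $\hat h=h(1+o(1))$ uniformly in $\alpha$.

The deficit $D(\alpha)$ is the least relative entropy of that estimate from a normal density, so it is at most the relative entropy from $\phi_{1+\hat h^2}$. This last quantity is non-increasing in the bandwidth, by the data processing inequality. It is therefore enough to prove the stated bound, for every fixed $h$, for $\int g_\beta\log(g_\beta/\phi)$, where $g_\beta$ is now formed from the $X_i$.

Fix $0<\tau<h$ and $\rho>1$ with $\rho\tau^2<h^2$. The event $\mathcal E$ that $|X_i|^2\le\rho P$ for all $i$ has probability tending to one. For $v\in\mathbb R^P$, define

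$$K_v(X,w)=\mathbf 1\{|X|^2\le\rho P\}\ \phi_{h^2-\tau^2|X|^2/P}(w-v\cdot X),$$

$$\hat g_v=\frac1N\sum_iK_v(X_i,\cdot),\qquad p_v=EK_v(X_1,\cdot),\qquad\Theta(v)=\int\hat g_v\log\frac{\hat g_v}{p_v}.$$

Let $\Pi_\beta$ be the normal law with mean $\beta$ and covariance $\tau^2\mathrm{Id}/P$. On $\mathcal E$ we have $\int\hat g_v\,d\Pi_\beta=g_\beta$, while $\int p_v\,d\Pi_\beta\le\phi$. The log-sum inequality gives

$$\int g_\beta\log\frac{g_\beta}\phi\le\int\Theta\,d\Pi_\beta. \tag{20}$$

Let $\mathcal G_v$ consist of all mixtures of normal densities with means of modulus at most $|v|\sqrt{\rho P}$ and variances in $[h^2-\rho\tau^2,h^2]$. On $\mathcal E$, we have $\hat g_v\in\mathcal G_v$. Draw conditionally independent $Y_i$ with densities $K_v(X_i,\cdot)$. Then $N\Theta(v)$ is the conditional mean of $\sum_i\log(\hat g_v/p_v)(Y_i)$, and the joint law of the $Y_i$ restricted to $\mathcal E$ has density $\prod_ip_v(w_i)$. By Jensen's inequality,

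$$E\big(\mathbf 1_{\mathcal E}\,e^{N\Theta(v)}\big)\le\int_{\mathbb R^N}\sup_{g\in\mathcal G_v}\prod_{i=1}^Ng(w_i)\,dw. \tag{21}$$

We bound this integral by a piecewise polynomial discretization. Every $g\in\mathcal G_v$ satisfies $|g^{(j)}|\le b^{j+1}j!$, where $b$ depends only on $h,\tau,\rho$. Put $R=|v|\sqrt{\rho P}+\log N$, and divide $[-R,R]$ into $O(R)$ elements of length at most $1/(2b)$. On each element, a Taylor polynomial of degree $O(\log NR)$ approximates $g$ to within $1/(4NR)$, even after its coefficients in the scaled local variable are rounded to $O(\log NR)$ digits.

Add this error bound to the polynomial on each element. Outside $[-R,R]$ use the envelope of $\mathcal G_v$, whose integral there is at most $1/N$. In this way, every $g\in\mathcal G_v$ is dominated by one of $\exp(O(R\log^2NR))$ non-negative functions, each with integral at most $1+2/N$. Hence (21) is at most $e^{\omega(1+|v|^2)}$, where $\omega=O(\sqrt P\log^2N)=o(P)$.

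Let $\Pi$ be the centered normal law with covariance $(1+\tau^2)\mathrm{Id}/P$. By Markov's inequality, with probability tending to one, $\mathcal E$ holds and

$$\int e^{N\Theta(v)-\omega(1+|v|^2)}\,d\Pi(v)\le e^{\sqrt P}.$$

The relative entropy of $\Pi_\beta$ from $\Pi$ is $\frac P2\log(1+\tau^{-2})$. The Gibbs variational inequality now gives, simultaneously for all unit vectors $\beta$,

$$N\int\Theta\,d\Pi_\beta\le\frac P2\log(1+\tau^{-2})+\omega(2+\tau^2)+\sqrt P.$$

Combining this with (20), and taking $\tau$ close to $h$, completes the proof. ∎

## 5 Summary Remarks

Theorems 4.2 and 4.3 together give (2). When the limit (1) is followed by $h\to0$, the least possible value of the optimized entropy deficit is $(1+o(1))(P/N)\log(1/h)$, and Gaussian samples attain it. A deficit of this size is thus present in every whitened data set, and is not in itself evidence of structure.

The results are asymptotic at fixed bandwidth. The degree of the polynomial vector (17) grows as $h$ decreases, and the proof does not give a practical value of $N/P$ beyond which the lower bound applies. We have not treated prescribed sequences such as $h=N^{-1/5}$, or sample sizes that grow faster than every power of $P$. These cases are of interest, as is the question of whether the term $\log\log(1/h)$ in (2) can be removed.
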